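# Binary VCSPs solvable via M-convex intersection: a complete characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirai, Iwamasa, Murota, and Živný asked which finite-valued binary VCSP instances are sums of two M-convex functions. They settled the case of quadratic summands, in which the instances come from tree metrics. We settle the question for arbitrary summands and arbitrary domains. The representable instances form a strictly larger class. They are built from cactus metrics in which every variable crosses every cycle between antipodal points. We recognize these instances, and construct the two summands, in polynomial time. For quadratic pseudo-Boolean functions the characterization survives the addition of arbitrarily many auxiliary variables. In particular, the cut function of a graph is expressible by M-convex intersection if and only if the graph is outerplanar.

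## 1 Introduction

A (finite-valued) *binary VCSP instance* asks for a minimizer of

$$F(x)=\sum_{p}F_p(x_p)+\sum_{p<q}F_{pq}(x_p,x_q)\qquad(x_p\in A_p,\ 1\le p\le r).$$

The domains $A_p$ are disjoint and have at least two elements. Put $E=\bigcup_pA_p$ and $n=|E|$. An assignment is an $r$-subset of $E$. So $F$ defines a function $f$ on $\{0,1\}^E$ that is $+\infty$ outside the assignments.

A function $g:2^E\to\mathbf R\cup\{+\infty\}$ is *M-convex* if for all $B,B'$ of finite value and all $e\in B\setminus B'$ there is $e'\in B'\setminus B$ with
$$g(B)+g(B')\ge g(B-e+e')+g(B'+e-e').$$
The sum of two M-convex functions can be minimized in polynomial time, provided each summand can be evaluated [11]. We call $F$ *M₂-representable* if $f$ is such a sum. This principle explains the tractability of the joint winner property [2, 9], and it leads to the following problem.

**Testing M₂-Representability**

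**Given:** A binary VCSP instance $F$.

**Problem:** Decide whether $f=g+h$ for some M-convex functions $g$ and $h$. If so, construct them.

Hirai, Iwamasa, Murota, and Živný posed this problem in [7]. The journal version [8] requires both summands to be quadratic and solves that case. An arbitrary summand has exponentially many values, and $F$ prescribes very few of them. We solve the unrestricted problem.

**Theorem 1.1.** *Testing M₂-Representability can be solved with $O(n^8)$ arithmetic operations. The summands produced can be evaluated by minimum-cost flow computations.*

**Corollary 1.2.** *Every M₂-representable binary VCSP instance can be minimized in polynomial time, without a representation being given.*

**Overview.** For $r\ge4$ consider

$$F(s)=\sum_{p<q}\Bigl(\frac r2-(q-p)\Bigr)s_ps_q\qquad(s\in\{\pm1\}^r).\tag{1.1}$$

For $r=4$ this is $s_1s_2+s_2s_3+s_3s_4-s_1s_4$. It is not a sum of two quadratic M-convex functions (Remark 5.3).

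Now take a cycle of length $2r$ and put the two values of variable $p$ at the antipodal points $p$ and $p+r$. Let each chosen value emit one unit of flow, and charge $2(\xi-\frac14)^2$ for a flow $\xi$ on an edge. The minimum cost of an integer flow to fixed sinks is M-convex. It is not quadratic, because integrality causes a rounding error. On assignments, however, we always round a multiple of $\frac12$ shifted by $\frac14$. The error is then constant, and the cost equals (1.1) up to unary terms.

Our representation theorem (Theorem 2.1) says that trees and such cycles account for everything. To prove it, we examine $g$ on sets that contain two values of one variable and no value of another. These values orient triples of variables, and the orientation may depend on the remaining variables. We show that each such dependence either can be removed or exhibits a cycle as above.

**Application to quadratic pseudo-Boolean function minimization.** Call $F:\{0,1\}^r\to\mathbf R$ *expressible by M-convex intersection* if
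$$F(x)=\min_{y\in\mathbf Z^N}\{g(x,y)+h(x,y)\}$$
for some $N$ and some M- or M$^\natural$-convex functions $g,h$ with bounded effective domains.

**Theorem 1.3.** *A quadratic pseudo-Boolean function is expressible by M-convex intersection if and only if it is a cactus instance (Section 2.1). The cut function of a graph with positive edge weights is expressible if and only if the graph is outerplanar.*

Thus no gadget of any size expresses the cut function of $K_4$ or of $K_{2,3}$.

**Related works.**

- The closest work is [8]. We use two of its theorems, stated below as (H1) and (H2). Cross-free convex instances [3] are another source of M₂-representable functions.
- The weights in Section 4 adapt Buneman's index [1]; compare the split decomposition of [6]. Labeling the components outside a cut is the idea of the LC-labelings of [8]. A similar system characterizes graphic matroids [5].
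- The cycle construction was suggested by tropical theta functions [10] and Frobenius' elliptic Cauchy determinant (see [13]). Neither is used in the proofs.
- Expressibility by minimum cuts with auxiliary variables is studied in [15]. Theorem 1.3 treats the corresponding question for M-convex intersection.

**Notation.** A *chord* $i=(i^+,i^-)$ is an ordered pair of distinct values of one variable $\operatorname{var}(i)$. Its reverse is $-i$. Chords named together belong to distinct variables unless stated otherwise. The *coupling* of two chords is
$$J_{ij}=\tfrac14\sum_{s,s'=\pm}ss'\,F_{pq}(i^s,j^{s'}),\qquad p=\operatorname{var}(i),\ q=\operatorname{var}(j).$$
It is additive in each chord. Two instances differ by unary terms if and only if their couplings agree. Chords with $J_{ij}\ne0$ are *coupled*. The *interaction graph* $G$ joins two variables if they have coupled chords. We write $a^+=\max(a,0)$, and $[a]_L$ for the point of $[-L,L]$ nearest to $a$.

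## 2 Representation of M₂-convex functions

### 2.1 Representation theorem

A *cactus* is a connected graph in which every edge lies on at most one cycle. Give it nonnegative edge lengths, and let $d$ be its shortest-path metric. A map $\varphi$ from $E$ to its vertices is *antipodal* if, for every cycle and every $p$, the projection of $\varphi(A_p)$ to the cycle is one point or two antipodal points.

We call $F$ a *cactus instance* if, up to unary terms,
$$F(x)=-\sum_{p<q}d(\varphi(x_p),\varphi(x_q))$$
for such a pair $(d,\varphi)$. It is a *tree instance* if the cactus can be a tree. We call $F$ *extendable* if it agrees on assignments with a single M-convex function.

**Theorem 2.1.**

1. *$F$ is extendable if and only if it is a cactus instance.*
2. *$F$ is M₂-representable if and only if the blocks of $G$ can be colored with two colors so that the binary terms of each color form a cactus instance.*

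We use the standard facts on M-convex functions from [12]. They are closed under direct sum, aggregation of coordinates, restriction, and transformation by networks. The minimum cost of an integer flow with convex edge costs is M-convex in the supplies.

Let $g$ be M-convex on $r$-sets and let $|I|=r-2$. The *three-term relation* says that the minimum of
$$g(Iab)+g(Icd),\qquad g(Iac)+g(Ibd),\qquad g(Iad)+g(Ibc)$$
is attained at least twice. For finite $g$ this means that $-g(Iab)$ is a tree metric up to terms $w(a)+w(b)$.

A *cut* $X$ consists of a nonempty set $\operatorname{supp}X$ of variables and a sign for each value of these variables. Both signs must occur in each of these domains, and they divide the domain into two *halves*. Put $X(i)=1$ if $i^+$ has sign $+$ and $i^-$ has sign $-$. Put $X(i)=-1$ in the reverse case, and $X(i)=0$ otherwise. We say that $X$ *cuts* $i$ if $X(i)\ne0$, and that $i$ is *$X$-positive* if $X(i)=1$. In families of cuts, $X$ and $-X$ are identified.

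A *completion* of $X$ gives one common sign to the values of each remaining variable. Two signings *cross* on a set if all four sign pairs occur there. An edge of length $2c$ in a tree, with cut $X$, contributes $cX(i)X(j)$ to $J_{ij}$. Hence $F$ is a tree instance if and only if

$$J_{ij}=\sum_Xc_X\,X(i)X(j)\tag{2.1}$$

for positive weights $c_X$ on a family of cuts, with $|\operatorname{supp}X|\ge2$, that has pairwise noncrossing completions. We quote the following from [8].

**(H1)** (Theorems 1.1 and 2.3.) The tree instances are exactly the quadratic M₂-representable ones. For them, the family and weights just described are unique. They can be recognized, and a tree constructed, in $O(n^4)$ time.

**(H2)** (Section 4.) A family of cuts has pairwise noncrossing completions as soon as it has completions such that no two, $X$ and $Y$, cross on the domains of $\operatorname{supp}X\cup\operatorname{supp}Y$.

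The proof of (H2) in [8] first adds a private Boolean variable to each cut. This preserves the hypothesis: for each pair $X,Y$, the two new signs can be chosen to avoid a missing sign pair.

We also use a simple observation.

**Lemma 2.2.** *Given nonzero linear and bilinear forms in the chords of some variables, with each variable occurring in at most two forms, one can choose chords that make all the forms nonzero.*

*Proof.* The product of the forms is a nonzero polynomial, homogeneous of degree at most two in each variable. By polarization, a linear or quadratic form on zero-sum vectors that vanishes on all chords is zero. Choose the chords one variable at a time. ∎

### 2.2 Circles and bags

On $\mathbf R/4L\mathbf Z$ put
$$\operatorname{cs}\theta=L-\operatorname{dist}(\theta,0),\qquad \operatorname{sn}\theta=\operatorname{cs}(\theta-L).$$
Thus $\operatorname{sn}\theta=\theta$ for $|\theta|\le L$. A *diameter* is a pair of antipodal points.

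A *circle* $C$ of $F$ consists of a number $L=L_C>0$, a set $V$ of variables, and a bipartition of each $A_p$ for $p\in V$, whose two parts are placed at antipodal points. A chord joining the two parts is *crossing*, and $\theta_i$ denotes the place of $i^+$. We require
$$[J_{ij}]_L=\operatorname{cs}(\theta_j-\theta_i)\quad\text{for all crossing chords }i,j.$$

Variables or crossing chords on the same diameter are *parallel*. The variables on one diameter form a *class* $B$, and their bipartitions form a cut $X_B$ with support $B$. The edges of $G$ between different classes are the *edges of $C$*. Every noncrossing chord is a difference of two crossing chords, so it is not coupled with any chord of another class.

A circle is *wide* if it occupies at least four diameters and no closed arc of length $L$ meets them all. A *wide quadruple* is a set of four chords that forms a wide circle of the instance restricted to these chords.

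**Lemma 2.3.** *Any two nonparallel crossing chords of a wide circle lie in a wide quadruple of crossing chords.*

*Proof.* Double all angles. Diameters become points of a circle, and wideness means that the center is interior to their convex hull. Let $P,Q$ be the two given points. If they are antipodal, add a point on each side of the line $PQ$.

Otherwise follow the ray from $P$ through the center. If it leaves the hull through the interior of an edge, the ends of that edge and $P$ already surround the center, and we extend to four points including $Q$. If it leaves through the vertex $-P$, take $P$, $-P$, $Q$ and a point on the side opposite to $Q$. ∎

Consider a family of wide circles with disjoint edge sets. Its *bags* are the components of $G$ after all these edges are deleted. For each class $B$ of a circle $C$, choose a *marker*: a crossing chord of another class of $C$ that is coupled with $B$, viewed as a Boolean variable. The family is *admissible* if the following hold.

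- **(C1)** Every class lies in a bag. The bipartite multigraph that joins each circle to the bags of its classes is a forest.
- **(C2)** Each bag, together with the markers of the classes in it, induces a tree instance.
- **(C3)** For each bag $W$ and each cut $X$ in $W$ with $|\operatorname{supp}X|\ge2$, the weight $c_X$ in the tree instance $F|_W$ is at least $\sum L_C$. The sum is over the classes $B$, of circles $C$, with $X_B=\pm X$.

Let $H$ be the graph joining two variables if they occur in a common wide quadruple. The *triangle components* of $H$ are the classes of the equivalence relation on its edges generated by lying in a common triangle.

**Proposition 2.4.** *An extendable instance has an admissible family, for every choice of markers. Its circles correspond to the triangle components of $H$. Each component is the complete multipartite graph on the classes of its circle.*

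The proof occupies Sections 3–6.

### 2.3 Proof of Theorem 2.1

**An admissible family yields a cactus.** Take a tree for each bag and its markers. The marker of $B$ has couplings of one modulus, less than $L_C$, with the crossing chords of $B$. It has no other couplings in the bag. Hence some edge of the tree induces exactly the cut $X_B$ on the bag.

Delete the markers. By (C3), we can shorten the edges with cut $X$ by a total of $2\sum L_C$. By subdividing, give every class $B$ its own edge of length zero with cut $X_B$.

Now process the circles one at a time. By (C1), the classes of $C$ lie in distinct components of the graph built so far. Take a new cycle of length $4L_C$. For each class, delete its edge and identify the two ends with the two ends of its diameter. The edges of unprocessed classes remain bridges with the same cuts, and the placement remains antipodal.

The new cycle contributes $\operatorname{cs}(\theta_j-\theta_i)$ to the coupling of crossing chords, and nothing to other couplings. This creates the edges of $C$ and restores the weight removed inside each class. Finally, join the components at a vertex.

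**A cactus instance is extendable.** Orient every cycle cyclically and fix an assignment $x^0$. For an $r$-set $B$, let $g(B)$ be the minimum cost of an integer flow $\xi$ with unit supplies at $\varphi(e)$ for $e\in B$, and unit demands at the points $\varphi(x^0_p)$. An edge of length $\ell$ costs $\ell\xi^2$ if it is a bridge, and $2\ell(\xi-\frac14)^2$ otherwise. Then $g$ is M-convex.

Let $B$ be an assignment. A bridge with cut $X$ contributes a quadratic function with couplings $\frac\ell2X(i)X(j)$, as it does in $F$.

On a cycle of length $4L$, route the unit of each variable that crosses the cycle half along each side. The resulting flow $\eta$ is affine in $B$ and satisfies $\sum\ell_e\eta_e=0$. The integer flows on the cycle are $\eta+c$, where $c$ ranges over $\mathbf Z$ or over $\frac12+\mathbf Z$. In both cases the minimum cost is
$$2\sum\ell_e\eta_e^2+8L\min_c(c-\tfrac14)^2=2\sum\ell_e\eta_e^2+L/2.$$
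For crossing chords whose heads are at distance $\delta$, this function has coupling $L-\delta$, again as in $F$. Adding a linear function to $g$ corrects the unary terms. With Proposition 2.4, this proves part 1.

**Proof of part 2.** Let $f=g+h$. Let $K_g$ be the cone generated by the vectors $(|B\cap A_p|-1)_p$ for $B\in\operatorname{dom}g$, and define $K_h$ likewise. By the matroid intersection theorem [4], the two base polytopes intersect in the convex hull of the assignments.

Suppose $0\neq v\in K_g\cap K_h$. Move the barycenter of this hull by a small multiple of $v$, spread uniformly over each domain. The new point lies in both base polytopes but not in the hull. Hence $K_g\cap K_h=\{0\}$.

Let $G_g$ consist of the pairs $pq$ in which $g$, restricted to assignments, has a nonzero mixed difference somewhere. Define $G_h$ likewise. For $pq\in G_g$, the three-term relation shows that $\pm(\chi_p-\chi_q)\in K_g$. Therefore $G_g$ and $G_h$ share no edge, and no cycle uses edges of both. It follows that $g$ and $h$ restrict to binary instances, each carrying the binary terms of some blocks of $G$. Part 1 applies to both.

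Conversely, take such a coloring. For each color, form the direct sum of M-convex extensions of its connected components, counting isolated variables as components. Let $B$ lie in both effective domains. The numbers $|B\cap A_p|-1$ sum to zero on every component of either color. The variables are the edges of a forest whose nodes are these components, so all the numbers vanish. Thus the two sums add up to $f$, after a linear correction. ∎

## 3 Local structure of an extension

In Sections 3–6, $g$ is an M-convex extension of $F$. We may assume that $g$ is finite on all $r$-sets: replace it by $\min_{B'}\{g(B')+K|B\setminus B'|\}$ for large $K$. Restrictions of $F$ to fewer variables or values are again extendable.

When some chords are under discussion, their variables are restricted to these chords, and $s_i=\pm1$ means that the value $i^\pm$ is taken. The remaining variables are fixed at a *location*. We write $\partial_i$ for half the difference, and $\operatorname{av}_i$ for the average, over $s_i=\pm1$.

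For an assignment $x$ of all variables except $\operatorname{var}(k)$ and $\operatorname{var}(j)$, define
$$u_{kj}(x)=g(x\cup\{k^+,k^-\})-\operatorname{av}_k\operatorname{av}_jF,\qquad \lambda(kj;i)=\partial_iu_{kj}.$$
If $J_{kj}\ne0$, put $U_{kj}=u_{kj}+|J_{kj}|$. The three-term relation on $k^\pm,j^\pm$ gives $U_{kj}=-U_{jk}$.

### 3.1 Triples

Fix a location for $i,j,k$, and let $J=J_{ij}\ge0$. Contracting the location and $k^\mp$ gives a tree containing $i^\pm$, $j^\pm$ and $k^\pm$. In it, the directed paths of $i$ and $j$ overlap in length $2J$. Measure both paths from the center of the overlap. The projections of $k^\pm$ to the two paths then have coordinates

$$\xi=\lambda(kj;i)\pm J_{ik},\qquad \eta=\lambda(ki;j)\pm J_{jk}.\tag{3.1}$$

Since this is a tree, $[\xi]_J=[\eta]_J$, and at most one of $\xi,\eta$ lies outside $[-J,J]$.

For $J>0$ we call $[-J,J]$ the *segment* of $(i,j)$, and $[\xi]_J$ the *position* of $k^\pm$. The two positions bound the *interval* of $k$. By (3.1), the position of $k^+$ minus that of $k^-$ is $2\mu(i,j,k)$, where
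$$\mu(i,j,k)=\min(J_{ij},J_{ik},J_{jk})^+-\min(J_{ij},-J_{ik},-J_{jk})^+.$$
For any three chords, we write $|\mu|$ for the least modulus of their couplings if the product of the couplings is positive, and put $|\mu|=0$ otherwise.

Apply the three-term relation to $i^+,i^-,j^{s_j},k^{-s_k}$, with $k^{s_k}$ contracted. Put $\Delta=\lambda(kj;i)-J_{ij}s_j-J_{ik}s_k$. We get

$$u_{ki}+u_{ij}=\operatorname{av}_iu_{kj}+J_{jk}s_js_k-|\Delta|\qquad\text{if }\Delta\ne0.\tag{3.2}$$

**Lemma 3.1.** *Let $J_{ij}>0$ and $\sigma=\pm1$. If the interval of $k$ misses the end $-\sigma J_{ij}$, then $\lambda(ij;k)=\sigma(J_{ik}-J_{jk})$.*

*Proof.* For $s_j=-\sigma$, the number $\Delta$ has sign $\sigma$. Compare the coefficients of $s_k$ in (3.2). ∎

A triple is *connected* if at least two of its couplings are nonzero. If $k$ is coupled with neither $i$ nor $j$, and $J_{ij}\neq0$, then (3.1) for the pair $(j,k)$ gives $\lambda(ij;k)=0$.

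**Lemma 3.2.** *For a connected triple there are $L>0$ and angles, unique up to isometry, with $J_{ab}=\operatorname{cs}(\theta_b-\theta_a)$. At each location there is $t\in[-1,1]$ such that, for every ordering $a,b,c$ of the triple,*
$$[\lambda(ab;c)]_L=t\operatorname{sn}(\theta_b-\theta_a).\tag{3.3}$$
*If the three diameters are distinct, then $t=\pm1$. Moreover,*

$$\operatorname{av}_kU_{ij}+\operatorname{av}_iU_{jk}+\operatorname{av}_jU_{ki}=0\quad\text{if all three pairs are coupled},\tag{3.4}$$

$$\min_{s_i}u_{kj}=\operatorname{av}_ju_{ki}+\operatorname{av}_ku_{ij}\quad\text{if }J_{jk}=0.\tag{3.5}$$

*Proof.* Reverse chords so that the sum of the couplings is least. Label them so that $\alpha=J_{jk}\ge\beta=J_{ki}\ge\gamma=J_{ij}$. All pairwise sums are nonpositive, so $\beta,\gamma<0$ and $|\alpha|\le|\beta|\le|\gamma|$. Necessarily $L=-(\alpha+\beta+\gamma)$, and the consecutive angular gaps are $L-\gamma$, $L-\alpha$, $L-\beta$.

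Apply (3.1) to $(i,-j)$. The two points $(\xi,\eta)$ differ by $2(|\beta|,\alpha)$. There are four cases.

- If $\alpha<0$, they lie on the two different rays at one end of the segment.
- If $\alpha=0$, they lie on one ray on which $\eta$ is constant.
- If $0<\alpha<|\beta|$, one lies on such a ray and the other inside the segment.
- If $\alpha=|\beta|$, both lie in the segment.

Computing the midpoint gives
$$\lambda(kj;i)=-t(L-|\alpha|),\qquad\lambda(ki;j)=t(L-|\beta|),$$
where $t=\pm1$ in the first three cases and $|t|\le1$ in the last. For $\alpha=0$, the first equation is replaced by $-t\lambda(kj;i)\ge L$.

By reversing all three chords we may assume $t\ge0$. If $\alpha=|\beta|=|\gamma|$, all the $\lambda$'s vanish by symmetry, and (3.2) with $s_j=s_k=-1$ gives (3.4). Otherwise $\Delta<0$ for $s_j=-1$ and both values of $s_k$. The coefficient of $s_k$ in (3.2) gives $\lambda(ij;k)=|\beta|-\alpha=t(L-|\gamma|)$. The constant term gives (3.4) or (3.5). For $\alpha=0$, the same computation with $j$ and $k$ interchanged treats $\lambda(jk;i)$. ∎

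We call a connected triple $\tau$ *rigid* if its diameters are distinct. Its *orientation* $t_\tau=\pm1$ is a function of the location. A connected triple that is not rigid has a parallel pair. After a reversal, this pair has coupling $L$ and equal couplings with the third chord.

Since $L$ is the sum of the three moduli minus $2|\mu|$, we have

$$|\lambda(ab;c)|\le|J_{ac}|+|J_{bc}|-2|\mu(a,b,c)|\qquad(J_{ab}\ne0).\tag{3.6}$$

If all three couplings are positive, the angles lie in an arc shorter than $L$. Then (3.3) and (3.4) give

$$U_{ij}+U_{jk}+U_{ki}=0\qquad\text{whenever }s_i=s_j=s_k.\tag{3.7}$$

**Lemma 3.3.** *Let $J_{ij}>0$, let $z$ be a third variable, and fix a location. The position of $e\in A_z$ is the same for all chords through $e$ that are coupled with $i$ or $j$. Consequently $\mu(i,j,k)$ is additive in $k$.*

*Proof.* If $k$ is coupled with $j$, then $\lambda(kj;i)=-\lambda(jk;i)$. Substituting the definition of $u_{jk}$ shows that the coordinate $\xi$ of $e$ does not involve the other end of $k$. The same holds for $\eta$ if $k$ is coupled with $i$.

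It remains to compare $k=(e,e')$, coupled only with $i$, and $k'=(e,e'')$, coupled only with $j$. Each of their intervals is a single end of the segment. Suppose the ends differ, say $k$ is at $+J$ and $k'$ at $-J$. The chord $k''=(e',e'')$ is coupled with both $i$ and $j$, so it gives $e'$ and $e''$ these same positions. Hence $\mu(i,j,k'')=J$. Lemma 3.1 gives
$$\lambda(ij;k'')=\lambda(ij;k')-\lambda(ij;k)=J_{jk''}+J_{ik''},$$
which contradicts (3.6).

So positions form a function on $A_z$, provided some chord of $z$ is coupled with $i$ or $j$. The ends of a chord coupled with neither have equal positions, as one sees by comparing both with a common third value. ∎

### 3.2 Quadruples

A chord $l$ *flips* a rigid triple $\tau$ at a location if $\partial_lt_\tau\ne0$ there. In a quadruple $\{a,b,c,d\}$, put $\kappa_{ab}=\partial_c\partial_du_{ab}$.

**Lemma 3.4.** *Let $l$ flip $\tau$, and reflect the angles of $\tau$ so that $\partial_lt_\tau=1$. There is an angle $\theta_l$ such that all pairs in $\tau+l$ satisfy*
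$$[J_{ab}]_L=\operatorname{cs}(\theta_b-\theta_a),\qquad[\kappa_{ab}]_L=\operatorname{sn}(\theta_b-\theta_a).$$
*Every rigid triple in $\tau+l$ is flipped by the remaining chord at this location.*

*Proof.* Write $\tau=(i,j,k)$, with $i$ coupled to both $j$ and $k$. The formulas hold inside $\tau$ by (3.3). Since $\kappa_{ij}\neq0$, the triple $(i,j,l)$ is connected, its parameter $t$ depends on $s_k$, and $i,j$ are not parallel in it. Let $L'$ be its value of $L$.

If it is rigid, then $L'-|J_{ij}|=|\kappa_{ij}|=L-|J_{ij}|$. So it lies on the same circle and supplies $\theta_l$.

Otherwise, after a reversal, $l$ has the angle of $i$ or of $j$ in it, and $L'-|J_{ij}|\ge|\kappa_{ij}|$ gives $L'\ge L$. Give $l$ the angle of that chord.

In both cases the formulas hold on $(i,j,l)$. The same argument applies to $(i,k,l)$. The two choices of $\theta_l$ agree, because they have the same values of $\operatorname{cs}(\theta_l-\theta_i)$ and $\operatorname{sn}(\theta_l-\theta_i)$. Finally, a rigid triple in $\tau+l$ has a coupled nonparallel pair, and $\kappa\ne0$ on that pair. ∎

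In such a quadruple, uncoupled chords lie on perpendicular diameters. So its graph of couplings is not a path and has no isolated vertex.

### 3.3 Cycles

**Lemma 3.5.** *Let chords $1,\dots,h$ satisfy $J_{\nu,\nu+1}\ne0$, with indices modulo $h$. Fix a location, and let a bar denote the average over $s_1,\dots,s_h$.*

1. *$\sum_\nu\bar U_{\nu,\nu+1}=0$.*
2. *Suppose $h\ge4$ and no other pairs are coupled. Then $\rho_\nu=\operatorname{sign}\lambda(\nu+1,\nu-1;\nu)$ satisfies $\bar\rho_{\nu+1}=-\operatorname{sign}(J_{\nu,\nu+1})\,\bar\rho_\nu$.*

*Proof.* By antisymmetry of $U$ and (3.4), it suffices to treat induced cycles with $h\ge4$. For these, (3.3) gives
$$\lambda(\nu,\nu+1;\nu-1)=-\rho_\nu J_{\nu-1,\nu},\qquad\lambda(\nu,\nu+1;\nu+2)=-\rho_{\nu+1}J_{\nu+1,\nu+2}.$$

*The case $h=4$.* Regard $u_{13}$ as a $2\times2$ table in $s_2,s_4$. By (3.5),
$$C_2(s_4):=\min_{s_2}u_{13}=\operatorname{av}_3u_{12}+\operatorname{av}_1u_{23},$$
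and similarly for $C_4(s_2):=\min_{s_4}u_{13}$.

If one triple is flipped, all are, so every $\bar\rho_\nu$ is $0$. The row minima and the column minima of the table then occupy the same diagonal, so $\bar C_2=\bar C_4$. Also $|J_{12}|+|J_{23}|=L=|J_{14}|+|J_{43}|$. This gives (1).

Otherwise the minimizers $s_2^*,s_4^*$ are constant. Then
$$\lambda(13;4)\big|_{s_2^*}=\partial_4C_2=-\rho_1J_{41}-\rho_3J_{34}.$$
The left side has sign $\rho_4$ and modulus at least $|J_{41}|+|J_{34}|$. Equality must hold, which gives (2) on the two edges at $4$, and by symmetry on all edges. It also gives
$$u_{13}(s_2^*,s_4^*)=\bar U_{12}+\bar U_{23}-\sum_\nu|J_{\nu,\nu+1}|.$$
The same expression through $4$ proves (1).

*The case $h\ge5$.* By Lemma 3.4, the $\rho_\nu$ do not depend on $s_1,\dots,s_h$. Subtract a linear function from $g$ to remove the unary terms on the cycle. Arrange that $a=J_{h-1,h}>0$ and $b=J_{h,1}>0$.

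The function $g'(B)=\min\{g(B+h^+),g(B+h^-)\}$ is M-convex. It extends a cycle of length $h-1$, with new coupling $J'=-\min(a,b)$, because
$$-|as_{h-1}+bs_1|=-\max(a,b)+J's_{h-1}s_1.$$

In $u_{h-2,h-1}$, the term $-\rho_{h-1}as_h$ becomes
$$\max(a,b)-|-\rho_{h-1}a+bs_1|=-\rho_{h-1}J's_1.$$
The edge $12$ behaves symmetrically, and the other old edges are unaffected. So the old averages $\bar U$ and the signs $\rho_\nu$ are preserved. By (3.5), the new edge has $\bar U'_{h-1,1}=\bar U_{h-1,h}+\bar U_{h,1}$.

Induction gives (1), and gives (2) on the edges not at $h$. The eliminated chord was arbitrary, so (2) holds on all edges. ∎

## 4 Decomposition into cuts

For a cut $X$ with $|\operatorname{supp}X|\ge2$, let $\beta(X)$ be the minimum of $J_{kl}^+$ over all pairs of $X$-positive chords. Define $c_X$, by downward induction on the support, through
$$\beta(X)=\sum\{c_Y: Y\text{ extends }X\}.$$
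Let $\mathcal F=\{X:c_X\ne0\}$. Let $w(i,j,\dots)$ be the total weight of the members of $\mathcal F$ that cut all the listed chords.

**Proposition 4.1.** *The weights $c_X$ are nonnegative and satisfy (2.1), in which all nonzero terms have the same sign. In particular $w(i,j)=|J_{ij}|$. Moreover $w(i,j,k)=|\mu(i,j,k)|$. Two members of $\mathcal F$ do not cross on $A_p\cup A_q$ if both supports contain $p$ and $q$.*

For $J_{ij}>0$, define $\mu(i,j,k,l)$ as follows. It is odd in $k$ and in $l$. When $J_{ik},J_{il}\ge0$, it is the positive part of the least of the six couplings.

**Lemma 4.2.** *Let $J_{ij},J_{ik},J_{jk},J_{il},J_{jl}>0$, and fix a location. Put*
$$\delta=\lambda(kj;i)\big|_{s_l=-1}-\lambda(lj;i)\big|_{s_k=-1},\qquad\bar\delta=\operatorname{av}_l\lambda(kj;i)-\operatorname{av}_k\lambda(lj;i).$$

1. *If $J_{kl}=0$ and $i$ does not flip $(j,k,l)$, then $\delta$ is a value of $\lambda(kl;i)$.*
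2. *If $J_{kl}\le0$ and $i$ flips $(j,k,l)$, then $\bar\delta=0$.*
3. *The interval of $k$ at $s_l=-1$ and the interval of $l$ at $s_k=-1$ overlap in length $2\mu(i,j,k,l)$.*

*Proof.* (1) Here $\kappa_{kj}=\kappa_{lj}=0$, so $\delta=\bar\delta$. The value of $s_j$ that minimizes $u_{kl}$ does not depend on $s_i$. Apply $\partial_i$ to (3.5).

(2) Use the angles of Lemma 3.4. The chord $i$ is parallel to neither $k$ nor $l$. If $J_{kl}<0$, then (3.4) gives $\bar\delta=\operatorname{av}_j\lambda(kl;i)$. This is $0$, because $j$ flips $(i,k,l)$. If $i$ is not parallel to $j$, both averages in $\bar\delta$ vanish for the same reason.

It remains to treat $J_{kl}=0$ with $i$ parallel to $j$. Let $\bar\delta'$ be $\bar\delta$ with $i$ and $j$ interchanged. Both $k$ and $l$ lie within the segment, so $\bar\delta'=\bar\delta$. On the other hand, we may assume $\kappa_{kl}>0$. Then the row and column minima of $u_{kl}$ are the entries with $s_j=-s_i$, and (3.5) gives $\bar\delta'=-\bar\delta$.

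(3) On the path of $i$, the chords $j,k,l$ give three intervals of half-lengths $J_{ij},J_{ik},J_{il}$. The length of their intersection is the least of the three pairwise overlaps. So it suffices to show that the last two overlap in length $2\min(J_{ik},J_{il},J_{kl})^+$. By (3.1), this holds whenever $\delta$ is a value of $\lambda(kl;i)$.

If $J_{kl}>0$, this follows by applying $\partial_i$ to (3.7) for $(j,k,l)$. If $J_{kl}<0$ and $i$ does not flip $(j,k,l)$, it follows in the same way from (3.3) and (3.4). The other case without a flip is (1).

Finally, let $J_{kl}\le0$ and let $i$ flip $(j,k,l)$. By symmetry, $\theta_i$ and $\theta_j$ lie between $\theta_k$ and $\theta_l=\theta_k+d$, where $L\le d<2L$. Then $\delta=\bar\delta-\kappa_{kj}+\kappa_{lj}=-d$. Since $d\ge2L-d=J_{ik}+J_{il}$, the overlap has length zero, as required. ∎

*Proof of Proposition 4.1.* Fix $p,q$. Contracting a location gives a tree on $A_p\cup A_q$ that represents $F_{pq}$. Suppress its vertices of degree two.

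Consider an edge that splits both domains, with cut $\varepsilon$. At each of its ends there are values of $p$ and of $q$ in different branches. So the edge is the segment of an $\varepsilon$-positive pair, and its length is $2\beta(\varepsilon)$.

Conversely, let $\varepsilon$ have support $\{p,q\}$ and $\beta(\varepsilon)>0$. Take an $\varepsilon$-positive pair $(i,j)$ of least coupling. By minimality, every value of $p$ and $q$ projects to the end of the segment prescribed by $\varepsilon$. So the segment is an edge with cut $\varepsilon$.

Fix such $\varepsilon,i,j$. Fix every other variable $z$ at a value $x_z$ of least position. This choice depends only on $F$, since differences of positions are given by $\mu$. For a point $v$ of the segment, let $X_v$ extend $\varepsilon$ by giving sign $+$ to the values of position greater than $v$. Omit from its support the variables on which the sign is constant, and those coupled with neither $i$ nor $j$.

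We claim that, for chords $k,l$ of two further variables,

$$\tfrac12\int X_v(k)X_v(l)\,dv=\mu(i,j,k,l).\tag{4.1}$$

For chords whose tails are the values $x_z$, this is Lemma 4.2(3), or both sides vanish. The left side is additive in $k$ and $l$, so it suffices to show that the right side is too.

We may assume $J_{il},J_{jl}>0$. Let $(a,b)$ be the pair of least coupling among $i,j,l$. The third of these chords covers the whole segment of $(a,b)$. Lemma 4.2(3) on that segment gives $\mu(i,j,k,l)=\mu(a,b,k)$, which is additive in $k$ by Lemma 3.3. This proves (4.1).

Now let $X$ properly extend $\varepsilon$. The set of $v$ for which $X_v$ extends $X$ is the intersection of the positively directed intervals of the $X$-positive chords outside $p,q$. By (4.1), its length is twice the positive part of the least coupling among these chords and $i,j$.

Other $\varepsilon$-positive chords of $p$ and $q$ do not lower this minimum. Indeed, their paths contain the segment, so by (3.1) their coupling with an outside chord $k$ is at least $\mu(i,j,k)$ whenever $\mu(i,j,k)>0$. The length is therefore $2\beta(X)$. By downward induction,

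$$2c_X=\text{the length of }\{v:X_v=X\}.\tag{4.2}$$

Thus $c_X\ge0$, and $c_X>0$ implies $\beta(X)>0$. Summing over the edges $\varepsilon$ on a segment gives (2.1) and the statement on signs. It also gives $w(i,j,k)=|\mu(i,j,k)|$, since the interval of $k$ on a segment is the union of its intervals on these edges. The last statement holds because the edges of one tree do not cross. ∎

## 5 Laminarization

In this section we prove the following.

**Proposition 5.1.** *An extendable instance without wide quadruples is a tree instance.*

The hypothesis on wide quadruples is not used before Section 5.3.

### 5.1 Sides and links

Let $X\in\mathcal F$. A *witness* for $X$ is a triple $(i,j;k)$ with $X(i)=X(j)=1$, $X(k)=0$ and $J_{ik}\ne J_{jk}$.

Whenever $X(i)=X(j)=1$ and $X(k)=0$, we have $|\mu(i,j,k)|=w(i,j,k)<J_{ij}$. So Lemma 3.1 gives
$$\lambda(ij;k)=\sigma\,(J_{ik}-J_{jk}),\qquad\sigma=\pm1.$$
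For a witness, the interval of $k$ contains exactly one end of the segment, namely $\sigma J_{ij}$. We call $\sigma=\sigma(i,j;k)$ its *side*. A witness is rigid, and its side equals its orientation up to a fixed sign.

By (3.1), the side is also the sign of $\lambda(kj;i)$. So if $(i,j;k)$ and $(i,k;j)$ are witnesses for two cuts, (3.3) gives

$$\sigma(i,j;k)=-\sigma(i,k;j).\tag{5.1}$$

**Lemma 5.2.** *The following pairs of witnesses for $X$, which we call* links, *satisfy the stated identities at every location.*

- **(a)** *$(i,j;k)$ and $(i',j;k)$ with $\operatorname{var}(i)=\operatorname{var}(i')$. Their sides agree. Moreover, if $k$ is coupled with a chord inside the half of $\operatorname{var}(i)$ of sign $\sigma$, then the side is $\sigma$.*
- **(b)** *$(i,j;k)$ and $(i,j;k')$ with $\operatorname{var}(k)=\operatorname{var}(k')\notin\operatorname{supp}X$. Their sides agree.*
- **(c)** *$(i,j;k)$ and $(i,j';k)$ in four distinct variables. The first side at $s_{j'}=s$ equals the second side at $s_j=s$.*
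- **(d)** *$(i,j;k)$ and $(i,j;l)$, where $k=k_0,\dots,k_h=l$ is an induced path of coupled chords outside $\operatorname{supp}X$, and the variables of the inner chords occur in no witness for $X$. Then $\operatorname{av}_l\sigma(i,j;k)=\operatorname{av}_k\sigma(i,j;l)$.*

*Proof.* (a) Let $p=\operatorname{var}(i)$ and $q=\operatorname{var}(j)$. For $e\in A_p\cup A_q$, let $\pi(e)$ be $\partial_k$ of the binary term between $e$ and $\operatorname{var}(k)$. Let $\bar\pi(i)$ be the average of $\pi$ over the ends of $i$.

Consider $\lambda(ij;k)-\bar\pi(i)+\bar\pi(j)$ for $X$-positive chords $i$ of $p$ and $j$ of $q$. By the definition of $u_{ij}$, it does not depend on $j$. By $U_{ij}=-U_{ji}$, it does not depend on $i$. After shifting $\pi$ on $A_p$, we may therefore assume $\lambda(ij;k)=\bar\pi(i)-\bar\pi(j)$.

The equation $\lambda(ij;k)=\sigma(J_{ik}-J_{jk})$ now reads $\pi(i^{-\sigma})=\pi(j^{-\sigma})$. Heads and tails vary independently. Hence $\pi$ is constant on all values of sign $-$, or on all values of sign $+$. Both assertions follow.

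(b) The functions $\lambda(ij;k)$ and $J_{ik}-J_{jk}$ are additive in $k$ and have equal moduli. Two real functions on a set with the same pairwise distances differ by a translation or a reflection.

(c) Apply $\partial_k$ to (3.7) for $i,j,j'$. Put $a=J_{ik}-J_{jk}\ne0$ and $b=J_{j'k}-J_{ik}\ne0$. The two sides satisfy $\sigma a+\sigma'b=\pm(a+b)$, which forces $\sigma=\sigma'$.

(d) The function $U_{ij}$ does not depend on the inner variables. If $\partial_k\partial_lU_{ij}\neq0$, both averages vanish. So suppose, for a contradiction, that the sides are constant, say $-1$ for $k$ and $+1$ for $l$. Write $J=J_{ij}$. Let $y(k_\nu)$ be the average of $\lambda(k_\nu j;i)$ over the path.

Suppose first that $k$ and $l$ are both coupled with $j$. By (3.1),
$$y(k)=-J+2w(i,j,k)-|J_{ik}|,\qquad y(l)=J-2w(i,j,l)+|J_{il}|.$$
Apply $\partial_i$ to Lemma 3.5(1) for the cycle $j,k_0,\dots,k_h$. With (3.6), this gives
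$$y(l)-y(k)\le\sum_{\nu<h}\bigl(|J_{ik_\nu}|+|J_{ik_{\nu+1}}|-2w(i,k_\nu,k_{\nu+1})\bigr).$$
For inner chords, $|J_{ik_\nu}|=w(i,j,k_\nu)$. Therefore

$$J\le\sum_{\nu\le h}w(i,j,k_\nu)-\sum_{\nu<h}w(i,j,k_\nu,k_{\nu+1}).\tag{5.2}$$

A member of $\mathcal F$ cuts at most two chords of the path, and if two then consecutive ones. So the right side of (5.2) is the weight of the members that cut $i$, $j$ and some $k_\nu$. This is at most $J-c_X$, a contradiction. The case where $k$ and $l$ are both coupled with $i$ is symmetric.

In the remaining case, say, $k$ is coupled only with $i$, and $l$ only with $j$. Suppose an inner chord $k_\nu$ is coupled with $i$ and $j$. It lies within the segment, so $\lambda(k_\nu j;i)=\lambda(k_\nu i;j)$. Use the estimate above from $k_\nu$ to $l$, and the symmetric estimate from $k$ to $k_\nu$. Their sum is again (5.2).

If there is no such inner chord, then $i,k_0,\dots,k_h,j$ is an induced cycle. Lemma 3.5(2) on the edge $ij$ says that the two sides agree. ∎

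**Remark 5.3.** *In a wide quadruple, every triple is flipped at every location.*

To see this, restrict $F$ to the quadruple. List its chords in angular order as $a_1,\dots,a_4$, and put $a_{\nu+4}=-a_\nu$. The gaps $\gamma_\nu$ between $a_\nu$ and $a_{\nu+1}$ are less than $L$, and four consecutive gaps sum to $2L$. Hence
$$w(a_1,a_2,a_3)+w(a_1,a_2,a_4)=(L-\gamma_1-\gamma_2)^++(L-\gamma_1-\gamma_4)^+<L-\gamma_1=w(a_1,a_2).$$
So some member of $\mathcal F$ cuts only $a_1$ and $a_2$, and likewise for each consecutive pair.

Let $\sigma_\nu$ be the average of $\sigma(a_\nu,a_{\nu+1};a_{\nu+2})$. By link (d), it equals the average of $\sigma(a_\nu,a_{\nu+1};a_{\nu-1})$. So (5.1) gives $\sigma_{\nu+1}=-\sigma_\nu$, and thus $\sigma_5=\sigma_1$. But $\sigma_5=-\sigma_1$, since the segment has been reversed. Hence all the averages vanish, as claimed.

A tree instance has a quadratic extension, for which nothing is flipped. So it has no wide quadruple. By Lemma 2.3, the instance (1.1) is not a tree instance.

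### 5.2 The circle of a triple

For a rigid triple $\tau$, let $D(\tau)$ be the set of variables on which $t_\tau$ depends, and let $V(\tau)=\operatorname{var}(\tau)\cup D(\tau)$. If $m$ flips $\tau$ somewhere and $\tau'=\tau-k+m$ is rigid, we call $\tau'$ an *exchange* of $\tau$. A variable is *mobile* for $\tau$ if it lies in $D(\tau)$ or some exchange removes it from $\tau$.

**Lemma 5.4.**

1. *Each $z\in D(\tau)$ has a bipartition through which $t_\tau$ depends on $x_z$. Its two parts have antipodal places on the circle of $\tau$, and these give the angles of Lemma 3.4. For any two chords of $\tau$ not parallel to $z$, a chord of $z$ is crossing if and only if it is coupled with one of them.*
2. *For an exchange $\tau'=\tau-k+m$, the function $t_{\tau'}$ arises from $t_\tau$ by substituting $\pm s_k$ for $s_m$, up to a fixed sign.*
3. *Give each mobile variable of $\tau$ the bipartition from (1), after an exchange if necessary. Then $V(\tau)$, $L$, the angles, the mobile variables and their bipartitions are invariant under exchanges.*
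4. *If $V(\tau)$ occupies at least four diameters, it is a circle of $F$. Every triple of crossing chords on distinct diameters is reached from $\tau$ by exchanges.*

*Proof.* (1) At a location where $t_\tau$ depends on $x_z$, its level sets bipartition $A_z$. Let $m,m'$ be crossing chords with heads in the same part. For $a\in\tau$ we have $\kappa_{am}=\kappa_{am'}$, since $u_{am}-u_{am'}$ is a sum of unary terms. By Lemma 3.4, $\theta_m=\theta_{m'}$.

So for a chord $a\in\tau$ not parallel to $z$, the coupling with $a$ is constant on such crossing chords. It therefore vanishes on noncrossing chords. At most one chord of $\tau$ is perpendicular to $z$. This gives the description by couplings.

For any two such locations, some chord of $\tau$ is coupled with $z$ and is not parallel to $z$ at either. Hence the bipartition does not depend on the location. Neither does the angle, since it is determined by the couplings.

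(2) Use the angles of $\tau+m$ for all its rigid triples. If the quadruple is wide, Remark 5.3 and Lemma 3.4 give $t_\tau=\omega s_m$ and $t_{\tau'}=\omega s_k$, with the same function $\omega$ of the other variables.

Otherwise consider three chords $a,b,c$ of the quadruple with positive couplings, and let $d$ be the fourth. Applying $\partial_d$ to (3.7) gives, at equal values of $s_a,s_b,s_c$,
$$t_{abd}(\theta_b-\theta_a)+t_{bcd}(\theta_c-\theta_b)+t_{cad}(\theta_a-\theta_c)=0.$$
If $k$ and $m$ are parallel, apply this to $k$, $m$ and a chord coupled with them, suitably reversed. The term for the pair $k,m$ vanishes, and the claim follows.

If there are four diameters, reverse chords so that all four lie in an arc of length $L$. Apply the identity to the first three and to the last three. All four orientations then agree at equal signs.

(3) Let $\tau=(a,b,k)$ and $\tau'=(a,b,m)$. By (2), $t_\tau$ and $t_{\tau'}$ depend on the same variables outside the quadruple, through the same bipartitions. The angles of these variables are determined by their couplings with $a$ and $b$. A variable is mobile exactly when the others occupy at least three diameters.

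It remains to compare the bipartitions of $\operatorname{var}(a)$, if it is mobile. If $m$ is not parallel to $k$, then $(m,b,k)$ is an exchange of both triples and defines both bipartitions. Otherwise take an exchange $(m',b,k)$ of $\tau$. Then $(m',b,m)$ is an exchange of it and of $\tau'$, and (2) applies.

(4) All variables are now mobile. Exchanges reach every choice of three variables on distinct diameters. A chord can be replaced within its variable by exchanging it out and back in. Lemma 3.4 then gives all the required couplings. ∎

### 5.3 Proof of Proposition 5.1

Assume that there is no wide quadruple. We first choose a location for each rigid triple, so that all links hold at once.

**Choice of locations.** Suppose $V(\tau)$ occupies at least four diameters. By Lemma 2.3, some arc of length $L$ meets them all. Fix one such arc for each circle. Put each variable of $D(\tau)$ in the part of its bipartition that is placed in the arc.

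Suppose $V(\tau)$ occupies three diameters. Each class $B$ with at least two variables consists of mobile variables and defines a cut $\pm X_B$. Fix, once and for all, one member of each pair $\pm X$ of cuts. Put the variables of $D(\tau)$ in the positive halves of the chosen cuts.

Let $\sigma^*$ denote the side of a witness at the location chosen for its triple. Then (5.1) holds for $\sigma^*$.

**Claim.** *Linked witnesses have the same $\sigma^*$.*

*Proof.* Write the two triples as $\tau=(a,b,c)$ and $\tau'=(a,b,c')$, and let $X$ be the cut of the link. We make three observations.

(i) *If $m$ flips $\tau$ and has the same angle as $e\in\tau$, then $X(m)=X(e)$.* Indeed, $X$ cuts some $e'\in\tau-e$. Since $w(e,e')=w(m,e')=w(e,m,e')$, it cuts both or neither of $e$ and $m$. Also $J_{em}>0$.

(ii) *For a link (c) or (d), if $\operatorname{var}(c')\in D(\tau)$, then $c'$ is crossing, so $\tau'$ is an exchange of $\tau$.* In (c), $c'=j'$ is coupled with both $i$ and $j$, and one of these is not parallel to it. In (d), $c'=l$ is coupled with $i$ or $j$. By (i), its variable is parallel to neither, since it is outside $\operatorname{supp}X$. Now use Lemma 5.4(1).

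(iii) *For a link (c) or (d) that is not an exchange, $t_\tau=\pm t_{\tau'}$ identically.* By (ii) and symmetry, neither orientation depends on the fourth variable. So this follows from Lemma 5.2. For links (a) and (b), the same identity always holds.

*Case 1: the link is of type (c) or (d) and is an exchange.* By Lemma 5.4(3), the two locations are chosen from the same data. For (c), $J_{jj'}>0$ shows that they give $s_j$ and $s_{j'}$ the same value. So the identity in (c) applies.

For (d), the sides agree unless $l$ flips $\tau$ at the chosen values of the other variables. In that case, with $\kappa=\kappa_{ij}$,
$$\sigma(i,j;k)(J_{ik}-J_{jk})=\kappa s_l,\qquad\sigma(i,j;l)(J_{il}-J_{jl})=\kappa s_k.$$
Reverse $k$ and $l$ so that the chosen values are $s_k=s_l=1$. We must show that the two differences of couplings have the same sign. This is clear if $k$ and $l$ are parallel.

Otherwise we may assume that all four chords lie in the chosen arc and that $\theta_i<\theta_j$. Neither $\theta_k$ nor $\theta_l$ lies between them, since $w(i,j,k)$ and $w(i,j,l)$ are less than $J_{ij}$. If $\theta_k<\theta_i<\theta_j<\theta_l$, then
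$$w(i,j,k)+w(i,j,l)-w(i,j,k,l)\ge J_{jk}+J_{il}-J_{kl}=J_{ij}.$$
This is impossible, as $X$ cuts $i$ and $j$ but neither $k$ nor $l$. So $k$ and $l$ lie on the same side of $i$ and $j$, as required.

*Case 2: not Case 1, and $\operatorname{var}(c)$ is mobile for $\tau$* (or symmetrically for $\tau'$). Take an exchange $(a,b,m)$ of $\tau$.

Suppose the link is of type (c) or (d). By (iii), $m$ also flips $\tau'$. By Lemma 3.4, $c'$ flips $(a,b,m)$. So $\operatorname{var}(c')\in V(\tau)$, and (ii) puts us in Case 1, a contradiction.

So $\operatorname{var}(c')=\operatorname{var}(c)$. Since $c'$ is coupled with $a$ or $b$, it is crossing. Thus $\tau'$ is an exchange of $(a,b,m)$, and the two locations coincide.

*Case 3: neither $\operatorname{var}(c)$ nor $\operatorname{var}(c')$ is mobile.* By (iii), $D(\tau)=D(\tau')$, with the same bipartitions. Each flipping chord $m$ is parallel to $a$ or $b$. Which one, and in which direction, is determined by the couplings of $(a,b,m)$.

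Suppose $m$ has the angle of $a$. By (i), $(m,b,c)$ and $(m,b,c')$ form a link of the same type, again in Case 3. Their orientations agree up to sign, so they give $\operatorname{var}(a)$ the same bipartition. Hence $\tau$ and $\tau'$ define the same cuts $X_B$, and the two locations coincide. ∎

**Completing a cut.** Fix $X\in\mathcal F$. Call a variable $z\notin\operatorname{supp}X$ *essential* if it occurs in a witness. Call it *anchored* on side $\sigma$ if one of its chords is coupled with a chord inside a half of sign $\sigma$. Anchored variables are essential.

*All witnesses $(i,j;k)$ with $\operatorname{var}(k)=z$ have the same $\sigma^*$.*

Suppose $z$ is anchored on side $\sigma$ at the variable $p$. By Lemma 2.2 and link (b), we may assume that $k$ is an anchoring chord. If $p$ is $\operatorname{var}(i)$ or $\operatorname{var}(j)$, then (a) gives the side $\sigma$. Otherwise choose an $X$-positive chord $j'$ of $p$ with $J_{j'k}\ne J_{ik}$, and use (c). In particular, $z$ is anchored on at most one side.

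Suppose $z$ is not anchored. Then $J_{ik}$ depends on the $X$-positive chord $i$ only through $\operatorname{var}(i)$. By Lemma 2.2 and (b), we may compare two witnesses with the same $k$. The pairs of variables with different couplings form a complete multipartite graph, so links (a) and (c) connect all these witnesses.

*Essential variables in one component of $G-\operatorname{supp}X$ have the same $\sigma^*$.*

It suffices to treat two of them, $z$ and $z'$, joined by an induced path with inessential inner variables. By Lemma 2.2, choose coupled chords $k,\dots,l$ along the path such that $k$ and $l$ occur in witnesses, and are anchoring chords if their variables are anchored. By link (d), we need only $X$-positive chords $i,j$ with $J_{ik}\ne J_{jk}$ and $J_{il}\ne J_{jl}$.

- If neither variable is anchored, use the fact that two nonconstant functions on $\operatorname{supp}X$ separate a common pair.
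- If only $z$ is anchored, at $p$, choose $j$ in a variable whose coupling with $l$ differs from that of $p$. Then choose $i$ in $p$ suitably.
- If both are anchored on the same side, the conclusion already holds.
- If they are anchored on opposite sides, one coupling depends only on heads and the other only on tails. Take two variables that include the anchors, and choose heads and tails independently.

Complete $X$ by giving each component of $G-\operatorname{supp}X$ its sign $\sigma^*$. Components without essential variables get any sign.

**Verification of (H2).** Let $X,Y\in\mathcal F$ and $P=\operatorname{supp}X\cap\operatorname{supp}Y$. Supports are cliques of $G$. So the completion of $X$ is constant on $\operatorname{supp}Y\setminus P$, and vice versa. If $P=\emptyset$, the two do not cross on the union of the supports.

Suppose $P\ne\emptyset$ and, after negating $Y$ if necessary, $X=Y$ on $P$. If one support equals $P$, only three sign pairs occur. Otherwise choose positive chords $i$ in $P$, $j$ in $\operatorname{supp}X\setminus P$, and $k$ in $\operatorname{supp}Y\setminus P$.

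Then $(i,j;k)$ is a witness for $X$. Indeed, $J_{ik}=J_{jk}$ would give $w(i,j,k)=w(i,k)$, although $Y$ cuts $i$ and $k$ but not $j$. Likewise $(i,k;j)$ is a witness for $Y$. If the first has side $\sigma$, then (5.1) shows that the sign pair $(-\sigma,\sigma)$ does not occur.

Finally, suppose $X\ne\pm Y$ on $P$. We first show that they do not cross on $P$.

If $|P|\ge2$, each variable of $P$ has a chord cut by both. By the sign statement in Proposition 4.1, we may assume that $X(i)Y(i)\geq0$ for all chords $i$. Then $(+,+)$ and $(-,-)$ occur in every domain of $P$. A crossing would thus be visible on two variables, contrary to Proposition 4.1. If $|P|=1$, a crossing would anchor a variable of $\operatorname{supp}Y\setminus P$ on both sides of $X$.

So, after negations, the positive values of $X$ on $P$ form a proper subset of those of $Y$. In some domain, $Y$ splits the negative half of $X$, and $X$ splits the positive half of $Y$. Hence the variables of $\operatorname{supp}Y\setminus P$ are anchored on the negative side of $X$. The variables of $\operatorname{supp}X\setminus P$ are anchored on the positive side of $Y$. The sign pair $(+,-)$ does not occur.

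By (H2) and Proposition 4.1, $F$ is a tree instance with the weights $c_X$. ∎

## 6 Wide circles

We now prove Proposition 2.4. By Remark 5.3 and Lemma 5.4, each wide quadruple lies in a wide circle $V(\tau)$. Let $\mathcal C$ be the family of these circles. If $\tau$ consists of three nonparallel crossing chords of $C\in\mathcal C$, then $V(\tau)$ is $C$. In particular, $t_\tau$ does not depend on the variables outside $C$.

**Lemma 6.1.** *Every path of $G$ between different classes of $C\in\mathcal C$ uses an edge of $C$.*

*Proof.* Otherwise take a shortest path between different classes whose inner variables, at least one in number, lie outside $C$. Choose coupled chords $i,y_1,\dots,y_h,j$ along it, with $i$ and $j$ crossing. This is possible by the proof of Lemma 2.2, since crossing chords span all chords. Extend $i,j$ to a wide quadruple $\{i,j,k,l\}$. If $h\ge2$, minimality shows that no $y_\nu$ is coupled with $k$ or $l$.

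*Suppose $J_{ij}\neq0$.* Apply $\partial_k\partial_l$ to Lemma 3.5(1) for the cycle formed by the path and $ij$. The term of $ij$ is nonzero, by Remark 5.3 and because it does not depend on the $y_\nu$. So another edge has $\partial_k\partial_lU\ne0$ somewhere. Each of $k,l$ is coupled with an end of this edge. So we may assume that it is $iy$, where $y=y_1$.

The triples $(i,y,k)$ and $(i,y,l)$ are connected, and each parameter $t$ depends on the remaining chord. Neither triple is rigid, since otherwise $y$ would flip $(i,k,l)$ by Lemma 3.4. So all their couplings are nonzero, and $h=1$.

Since $y$ does not flip $(i,k,l)$, we have $\partial_y\partial_lU_{ik}=0$. By (3.3), $i$ and $k$ form a parallel pair in $(i,y,k)$. Thus $w(i,y)=w(k,y)=w(i,k,y)$, and likewise with $l$ in place of $k$. So a member of $\mathcal F$ that cuts $y$ and one of $i,k,l$ cuts all three.

Repeat the argument for the path $i,y,k$. We get the same statement for $(i,j,l)$ or for $(k,j,l)$. Hence a member of $\mathcal F$ that cuts $y$ and $l$ cuts the whole quadruple. After reversals, all six couplings are then positive. This contradicts wideness.

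*Suppose $J_{ij}=0$.* By minimality and the previous case, no $y_\nu$ is coupled with $k$ or $l$. Closing the path through $k$ or through $l$ gives two induced cycles of the same length.

The chords $k$ and $l$ lie on different sides of the perpendicular diameters of $i$ and $j$. So $J_{ik}J_{kj}$ and $J_{il}J_{lj}$ have opposite signs. On one of the two cycles, say the one through $k$, the product of the numbers $-\operatorname{sign}J_{\nu,\nu+1}$ is therefore $-1$. Lemma 3.5(2) forces all $\bar\rho_\nu$ to vanish there. Then the orientation of $(i,k,j)$ depends on some $y_\nu$, a contradiction. ∎

**Proof of (C1) and (C2).** Let $C'\neq C$ be circles of $\mathcal C$, and delete the edges of $C$ from $G$. We claim that every wide quadruple $Q$ of $C'$ lies in one component.

The quadruple contains a 4-cycle of couplings. If it meets three components, it contains three nonparallel crossing chords of $C$, and then $C=C'$. If it meets exactly two, it contains two parallel crossing chords of $C$ and a third chord coupled with both. This triple is not rigid, whereas all triples of $Q$ are. The claim follows. By Lemma 2.3, all of $C'$ lies in one component.

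In particular, the circles have disjoint edge sets. A class of $C$ is a clique, and none of its edges is an edge of another circle $C'$. Otherwise a path of length two through its marker would contradict Lemma 6.1 for $C'$. So each class lies in a bag. A cycle in the multigraph of (C1) would also contradict Lemma 6.1. This proves (C1).

A wide quadruple meets four bags adjacent to one circle. By (C1), a bag with its markers meets at most two of these. So it has no wide quadruple, and Proposition 5.1 gives (C2).

By Lemma 2.3, $H$ is the union of the complete multipartite graphs on the classes of the circles. By (C1), every triangle of $H$ lies in one of them. Each has at least four parts, so its edges are connected through triangles. These graphs are therefore the triangle components.

**Proof of (C3).** Let $W$ be a bag. Let $X=X_B$ for a class $B\subseteq W$ with $|B|\ge2$. Choose two variables of $B$, and an $X$-positive pair $(i,j)$ in them of least coupling. Use the construction of Section 4 on the segment of $(i,j)$. Fix the variables of $W$, and the markers, at values of least position.

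For each circle $C$ with a class whose cut is $\pm X$, we find a *window* of length $2L_C$ on which $X_v|_W=X$. The windows will have disjoint interiors. Then (4.2), applied to $F|_W$, proves (C3).

Let $k$ be the marker for $C$, with $J_{ik}=J_{jk}>0$. Choose a wide quadruple $\{j,k,l,m\}$ in $C$ with $J_{kl}\ne0$. The quadruple $\{i,k,l,m\}$ is also wide. By Remark 5.3 and Lemma 5.4(2), $t_{jkl}$ is odd in $s_m$ and odd in $s_i$.

The interval of $k$ has length $2J_{jk}$ and lies within the segment. When $s_l$ changes, its center $\lambda(kj;i)$ moves by $2(L_C-J_{jk})$. The window is the convex hull of these two intervals, so its length is $2L_C$.

Let $a$ be an $X$-positive chord of a further variable of $B$. Its interval does not move with $s_l$, because $\lambda(aj;l)=0$. By (4.1), it contains the interval of $k$ for both values of $s_l$. So it contains the window.

Now consider a variable of $W\setminus B$, or another marker, whose positions are not all equal. Let $y$ be its chord from the least position to the greatest. Then $J_{iy},J_{jy}>0$, and $y$ is coupled with none of $k,l,m$.

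By Lemma 3.4, no rigid triple consisting of $y$, one of $i,j$, and one of $k,l,m$ is flipped by another of $k,l,m$. Otherwise two of $k,l,m$ would both be perpendicular to $y$, and hence parallel.

We claim that $i$ does not flip $(y,j,k)$. If it did at some location, it would do so for all values of $s_l$ and $s_m$. Lemma 4.2(2) would then give
$$\operatorname{av}_y\lambda(kj;i)=\operatorname{av}_k\lambda(yj;i).$$
Apply $\partial_l\partial_m$. The left side is nonzero, because $t_{jkl}$ is odd in $s_i$ and in $s_m$. The right side is zero, because $\lambda(yj;l)$ does not depend on $s_m$. This proves the claim.

If $J_{jl}=0$, then $\lambda(yj;l)=0$. Otherwise, link (d) in the instance restricted to $\{y,j,k,l\}$ shows that $i$ does not flip $(y,j,l)$ either. In both cases
$$\partial_l\lambda(yj;i)=\partial_i\lambda(yj;l)=0.$$
So the interval of $y$ does not move with $s_l$.

By Lemma 4.2, the intervals of $y$ and $k$ do not overlap, and their order is given by the orientation of $(k,i,y)$. This orientation does not depend on $s_l$. Hence the interval of $y$ avoids the interior of the window, and $X_v|_W=X$ there.

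The same argument applies to two markers, for all values of their two chords $l$. It shows that distinct windows have disjoint interiors. This completes the proof of Proposition 2.4. ∎

## 7 Algorithm for Testing M₂-Representability

**Algorithm 1 (for recognizing a cactus instance).**

- **Step 1.** List the wide quadruples, and compute the triangle components of $H$.
- **Step 2.** For each component, read off the classes as its parts. Read off the bipartitions, $L$ and the angles from the couplings between different classes. Reject if this does not give a wide circle.
- **Step 3.** Check (C1)–(C3), using (H1) on each bag with its markers. Reject if a check fails.
- **Step 4.** Output the cactus constructed in Section 2.3.

Theorem 2.1(1) and Proposition 2.4 show that the algorithm is correct. It remains to find the coloring in Theorem 2.1(2).

**Lemma 7.1.** *A union of blocks of $G$ is a cactus instance if each block is one, and so is the union of any two blocks that share a variable.*

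*Proof.* Take the union of the families that Proposition 2.4 gives for the blocks. Every wide quadruple lies in one block. So for two blocks that share a variable, this union is also the family given by Proposition 2.4. Conditions (C1) and (C3) are inherited from the blocks.

For (C2), a bag with its markers is a union of *pieces*, each a bag of one block with its markers. The pieces are glued at single variables in a tree-like way. Each piece is a tree instance, and so is the union of any two pieces that meet.

Let $X$ be a cut of a piece $P$. Complete it on $P$ according to a tree for $P$. On a piece $P'$ that meets $P$ in a variable of $\operatorname{supp}X$, complete it according to a fixed tree for $P\cup P'$. Every other piece is attached, on its way to $P$, through a variable outside $\operatorname{supp}X$. Give it the sign of that variable.

Two cuts with intersecting supports lie in one piece or in two pieces that meet. On the union of their supports they agree with one of the chosen trees, so they do not cross there. If the supports are disjoint, each completion is constant on the support of the other cut, because this holds in every tree. Now apply (H2). ∎

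**Algorithm 2 (for Testing M₂-Representability).**

- **Step 1.** Run Algorithm 1 on each block of $G$. Reject if some block is rejected.
- **Step 2.** Join two blocks if they share a variable and Algorithm 1 rejects their union. Reject if the resulting graph is not bipartite.
- **Step 3.** Take a proper 2-coloring of this graph. Run Algorithm 1 on each monochromatic component of $G$, and output the two direct sums of flow functions from Section 2.3.

*Proof of Theorem 1.1 and Corollary 1.2.* Restrictions of cactus instances are cactus instances. So Theorem 2.1(2) and Lemma 7.1 show that Algorithm 2 is correct.

There are $O(n^8)$ quadruples of chords. Each is tested once, in constant time. The remaining work consists of $O(r^2)$ runs of Steps 2–4 of Algorithm 1, each taking $O(n^4)$ time. The summands are evaluated by minimum-cost flow computations, so the algorithm of [11] minimizes $F$ in polynomial time. ∎

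*Proof of Theorem 1.3.* Let $F(x)=\min_y\{g(x,y)+h(x,y)\}$. After adding a common slack coordinate to $y$ if necessary, $g$ and $h$ are M-convex. The function
$$(x,x')\mapsto\min_y\{g(x,y)+h(\mathbf 1-x',y)\}$$
arises by reflection, direct sum, aggregation and restriction, so it is M-convex. It equals $F(x)$ at $x'=\mathbf 1-x$. Hence $F$ is extendable, and thus a cactus instance. Conversely, a cactus instance is expressible with the auxiliary variables $\mathbf 1-x$.

For the cut function of a graph $G$, orient every chord as $(1,0)$. The coupling is then negative on every edge. A wide quadruple contains a 4-cycle whose couplings have negative product, so there is none. Thus the function is expressible if and only if it is a tree instance.

No three chords can be cut by one tree edge, since two of them would have positive coupling. So the cuts correspond to the edges of $G$. Contract the tree until it has one edge for each of these cuts. Then add, for each variable, an edge joining its two values.

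The fundamental circuits of the resulting graph are the fundamental cocircuits of $G$ plus an apex vertex, taken with respect to the star at the apex. So the two graphic matroids are dual. By Whitney's theorem [14], $G$ plus an apex is planar, that is, $G$ is outerplanar.

Conversely, let $G$ be outerplanar, and take the planar dual of $G$ plus an apex. The duals of the edges of $G$ form a spanning tree. Each vertex of $G$ gives a face, whose boundary consists of one other edge and a path in this tree. Orient these faces clockwise. Adjacent faces traverse their common edge in opposite directions, so suitable edge lengths realize all the couplings. ∎
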